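# Control interfaces for symbolic models of generic control-affine systems: a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control interface converts the input of a discrete abstraction into an input of the concrete system without knowing its future. We determine in which dimensions an interface exists generically, with no stability or stabilizability assumption. We consider smooth control-affine systems on $\mathbb R^n$ with $m\ge2$ bounded inputs. The abstract inputs range over a convex body in the interior of the concrete input set. If $n\le m(m+1)$, every system in a Whitney open and dense set has an interface, with memory, that steers nearby states exactly onto the unquantized abstract trajectory in arbitrarily short time. For a compact set of initial states, precision $\varepsilon$ is then achieved along the whole abstract trajectory by a lattice of size proportional to $\varepsilon$. If $n>m(m+1)$, there is a nonempty open set of systems for which no interface keeps the error below a fixed bound, however fine the lattice. In this second result, trajectories are not confined to a compact set.

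## I. Introduction

Discrete abstractions turn control synthesis under logical specifications into computations on graphs. Incrementally stable systems have approximately bisimilar abstractions [2]. Without stability, one can over-approximate the dynamics, at the price of nondeterminism [3]. Completeness of abstraction-based synthesis has been studied under robustness and local controllability conditions [4].

Another approach corrects the abstraction error by feedback [5], [6]. Yu and Dimarogonas [1], [7] applied it without discretizing time. Their abstraction is a quantized trajectory, driven by an input from a reduced set $U'$. An *interface* converts this input, as it arrives, into an input from the true set $U$. They assume that a suitable interface exists, construct one for incrementally quadratic systems satisfying a matrix inequality, and identify the general construction under bounded inputs as a difficulty.

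Recent nonlinear interface designs still assume stabilizability to the diagonal [8]. Control contraction metrics certify a similar property [9], and necessary conditions are known when the closed loop has a quadratically bounded incremental Lyapunov function [10]. Practical tracking is possible for controllable driftless systems [11], while continuous asymptotic trackers face obstructions [12]. These results do not say whether a typical system with drift has an interface.

This paper answers that question for smooth control-affine systems with $n$ states and $m\ge2$ bounded inputs, when $U'$ is a convex body in the interior of $U$. The answer has two parts.

1) If $n\le m(m+1)$, a generic system has an interface that removes small initial errors exactly, in arbitrarily short time and with linear overshoot. This follows from an algebraic rank condition that is sufficient in every dimension.

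2) If $n>m(m+1)$, there is an open set of systems on $\mathbb R^n$ for which the abstract input can amplify arbitrarily small initial errors to a fixed size, against every interface.

For two inputs, interfaces therefore exist generically up to six states, and not beyond. The interfaces in 1) have memory and are obtained by a compactness argument. The obstruction in 2) covers all causal interfaces, including the static ones of [1].

The proofs borrow several ideas: martingales as multipliers for causality [13], Blackwell's approachability argument [14], time iteration (see [15]), and jet counting as used for singular trajectories in [16]. The main new steps are a chain of polynomial ideals that martingale multipliers must respect, and a Lie-algebraic example showing that the resulting count is sharp.

Section II fixes notation. Section III introduces the merging property and the rank condition. Section IV states the threshold and proves its positive part. Section V proves the negative part, and Section VI concludes.

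## II. Preliminaries

### A. Notation

Norms are Euclidean, covectors are rows, and $[X,Z]=DZ\,X-DX\,Z$. Tuples $\sigma=(f,g_1,\dots,g_m)$ of smooth vector fields on $\mathbb R^n$ carry the Whitney $C^\infty$ topology. The vector space of their $r$-jets at a point is $J^r$. The jet of $\sigma$ at $x$ is $j^r\sigma(x)$, and $\pi:J^{r+1}\to J^r$ is truncation.

We use the following facts from real algebraic geometry [17].

- Projections preserve semialgebraicity and do not increase dimension. A semialgebraic set and its Zariski closure have the same dimension.
- Off a subset of lower dimension, an algebraic set $V$ of codimension $c$ is locally defined by $c$ polynomials of its ideal $I(V)$ with independent differentials.
- A semialgebraic family of nonempty sets over a semialgebraic manifold has a selection that is smooth on a dense open subset.
- (Łojasiewicz) If a polynomial $P$ vanishes at the zeros of a polynomial $\Theta$ in a closed ball, then $|P|^k\le C|\Theta|$ on that ball for some $k$ and $C$.

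### B. System properties

The concrete system is
$$\Sigma:\quad \dot x=F_u(x):=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad u(t)\in U,$$
with measurable inputs. We write $g_0=f$.

**Assumption 1.** The set $U\subset\mathbb R^m$ is bounded. The set $U'$ is compact and convex, has nonempty interior, and lies in the interior of $U$.

This assumption holds throughout. Fix $\rho>0$ such that all points within $2\rho$ of $U'$ belong to $U$.

Let $Q_\eta$ be the quantizer onto the lattice $(2\eta/\sqrt n)\mathbb Z^n$, so that $\|x-Q_\eta(x)\|\le\eta$. The abstract system of [1] is
$$\Sigma':\quad \dot{\hat x}=F_v(\hat x),\qquad x_2=Q_\eta(\hat x),\qquad v(t)\in U',$$
started at $\hat x_0=Q_\eta(x_0)$. We also allow other initial states $\hat x_0$. The transition matrix of $\dot z=DF_{v(t)}(\hat x(t))z$ is $\Phi(t,s)$.

## III. Controlled merging and a rank condition

**Definition 1.** A map between input signals is *causal* if any two arguments that agree almost everywhere on $[0,t]$ have images that agree almost everywhere on $[0,t]$. An *interface* for an initial pair $(x_0,\hat x_0)$ is a causal map from $U'$-valued inputs $v$ to $U$-valued inputs $u$.

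Every admissible feedback $u=u_v(v,x,x_2)$ with a well-posed closed loop defines an interface.

**Definition 2.** $\Sigma$ has the *merging property* if, for every compact $K$ and $T>0$, there are $C,r_0>0$ with the following property. If $\hat x_0\in K$ and $\|x_0-\hat x_0\|\le r_0$, some interface ensures, for all $v$ and as long as $\hat x$ exists,
$$\|x(t)-\hat x(t)\|\le C\|x_0-\hat x_0\|,\qquad x(t)=\hat x(t)\ \text{ for }t\ge T.$$

Let $Y'$ be the matrix with columns $g_1,\dots,g_m$. Let $Y''$ have as columns the $d=m(m+1)/2$ brackets $[g_i,g_l]$, $0\le i<l\le m$, and put $Y=(Y',Y'')$. For $v\in\mathbb R^m$, let $B$ have the columns $Y_a$ and $[F_v,Y_a]$. Then $\beta=\det(BB^T)$ is a polynomial in $v$ and the 2-jet of $\sigma$.

For a polynomial $P$ on $J^r$, let $D_vP$ be the polynomial on $J^{r+1}\times\mathbb R^m$ that gives the derivative of $P(j^r\sigma(\cdot))$ along $F_v$. Put $V_1=J^1$, and let $V_{r+1}$ be the Zariski closure of
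$$T_{r+1}=\{j\in\pi^{-1}V_r:\ \exists v\in\mathbb R^m,\ \beta(j,v)=0,\ D_vP(j)=0\ \ \forall P\in I(V_r)\}.$$
It suffices to test generators of $I(V_r)$. The sets $V_r$ depend only on $n$ and $m$.

**Definition 3.** $\Sigma$ satisfies the *rank condition* if there is $r$ such that $j^r\sigma(x)\notin V_r$ for all $x$.

**Theorem 1.** *Under Assumption 1, the rank condition implies the merging property.*

The proof uses three propositions. The first treats a linear system in which the brackets act as additional inputs.

**Proposition 1.** *Let the rank condition hold and let $K$ be compact. There is $\kappa\ge1$ such that, for all small $\tau$, all $\hat x_0\in K$ and all $z_0$, some causal map $v\mapsto w$ gives the solution of*
$$\dot z=DF_v(\hat x)z+Y(\hat x)w,\qquad z(0)=z_0, \tag{1}$$
*the bounds $\|w\|_\infty\le\tau^{-\kappa}\|z_0\|$ and $\|z(\tau)\|\le\|z_0\|/4$ for every $v$.*

**Proof:** For small $\tau$, all abstract trajectories stay in a fixed compact set and $\|\Phi\|\le2$. Suppose the claim is false. Then for every $\nu$ it fails with exponent $\nu$, for some $\tau=\tau_\nu\le1/(\nu+1)$, some $\hat x_0\in K$ and some unit vector $z_0$. We suppress the index $\nu$.

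*Step 1: a martingale multiplier.* The families $(w_v)_v$ with $\|w_v\|_\infty\le\tau^{-\nu}$ form a compact space in the product of the weak* topologies. Causality and the terminal constraints are closed conditions. Hence the problem is already infeasible on a finite set $S$ of inputs.

The attainable tuples $(z_v(\tau))_{v\in S}$ form a compact convex set that misses the product of the balls of radius $1/4$. Separation gives covectors $\omega_v$ with $\sum\|\omega_v\|=1$ and $\sum\omega_vz_v(\tau)>1/4$ on this set. Give $v$ the probability $\|\omega_v\|$, and let $\omega$ be the random unit covector $\omega_v/\|\omega_v\|$. Write $\mathbb E_t$ for expectation conditional on $v|_{[0,t]}$. Define
$$M(t)=\mathbb E_t[\omega\Phi(\tau,0)],\qquad p(t)=M(t)\Phi(0,t).$$
Then $M$ is a martingale, and $\|M\|,\|p\|\le2$.

Every adapted $w$ extends to a causal family on $S$, by taking zero after histories of probability zero. So, for all adapted $w$ bounded by $\tau^{-\nu}$,
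$$M(0)z_0+\mathbb E\int_0^\tau pY(\hat x)w\,dt>\tfrac14 .$$
Choose $w$ of maximal size, opposite to $(pY)^T$. With $\langle X\rangle=\tau^{-1}\mathbb E\int_0^\tau\|X\|dt$, we obtain $\|M(0)\|\ge1/4$, and hence
$$\langle p\rangle\ge\tfrac18,\qquad \langle pY\rangle\le2\tau^{\nu-1}. \tag{2}$$
Call a sequence of processes *negligible* if $\langle X\rangle=O(\tau_\nu^k)$ for every $k$. Call a smooth vector field $Z$ *null* if $pZ(\hat x)$ is negligible. By (2), the columns of $Y$ are null.

*Step 2: differentiation.* We claim that for null fields $Z_1,\dots,Z_s$ there is a $U'$-valued process $\bar v$ such that all $p[F_{\bar v},Z_a](\hat x)$ are negligible.

For $0<h<\tau$ and $t\le\tau-h$, put $\bar v(t)=\mathbb E_t\,h^{-1}\int_t^{t+h}v$, and extend it arbitrarily. The adapted curve $\tilde Z(t)=\Phi(0,t)Z(\hat x(t))$ satisfies
$$\dot{\tilde Z}=\Phi(0,t)[F_{v(t)},Z](\hat x(t)). \tag{3}$$
Since $pZ=M\tilde Z$ and the right side of (3) is affine in $v$,
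$$\mathbb E_t(pZ)(t+h)-(pZ)(t)=h\,p[F_{\bar v},Z](t)+O\big(h^2+h\,\mathbb E_t\|M(t+h)-M(t)\|\big).$$
Orthogonality of martingale increments gives $\int_0^{\tau-h}\mathbb E\|M(t+h)-M(t)\|^2dt\le4h$. Therefore
$$\langle p[F_{\bar v},Z]\rangle\le 2\langle pZ\rangle/h+O\big(\sqrt{h/\tau}\big).$$
The choice $h=\tau\,(\tau^\nu+\sum_a\langle pZ_a\rangle)^{1/2}$ proves the claim.

*Step 3: induction.* We show that $\|p\|\,P(j^r\sigma(\hat x))$ is negligible for every $P\in I(V_r)$. This is trivial for $r=1$.

Assume it for $r$, and let $P_1,\dots,P_s$ generate $I(V_r)$. Apply Step 2 to the columns of $Y$ and the null fields $P_a\partial_i$. Since
$$[F_v,P_a\partial_i]=(D_vP_a)\partial_i+P_a[F_v,\partial_i],$$
each $\|p\|D_{\bar v}P_a$ is negligible. So is $pB$, evaluated at $\bar v$, and therefore so is $\beta p=(pB)B^T\operatorname{adj}(BB^T)$. Thus $\|p\|\Theta$ is negligible, where
$$\Theta=\beta+\sum_aP_a^2+\sum_a(D_vP_a)^2 .$$
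Every $P\in I(V_{r+1})$ vanishes at the zeros of $\Theta$. The inequalities of Łojasiewicz and Hölder give $\langle\|p\|P\rangle\le C\langle\|p\|\Theta\rangle^{1/k}$, which completes the induction.

For the $r$ of Definition 3, the polynomial $\sum P_a^2$ is bounded away from zero along all the trajectories considered. Hence $p$ is negligible, contradicting (2). $\square$

The bracket inputs must now be produced by the true inputs, while $v$ is unknown and may counteract them. For an input $u$ on $[0,1]$, put $\mathbf u=(1,u)$ and $X=\int_0^t\mathbf u$. Define the vector of areas $\mathcal A(u)\in\mathbb R^d$ by
$$\mathcal A_{il}(u)=\tfrac12\int_0^1(X_i\mathbf u_l-X_l\mathbf u_i)\,dt,\qquad 0\le i<l\le m.$$

**Proposition 2.** *There is $\gamma\in(0,1]$ such that, for each unit vector $L\in\mathbb R^d$, some causal map $v\mapsto u$ on $[0,1]$ takes values within $\rho$ of $U'$ and satisfies*
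$$\int_0^1u=\int_0^1v,\qquad L\cdot(\mathcal A(u)-\mathcal A(v))\ge\gamma .$$

**Proof:** The areas are bounded and the unit sphere is compact, so it suffices to find some $\gamma>0$ for each $L$. Regard $L$ as a skew form on $\mathbb R^{1+m}$, and identify $\mathbb R^m$ with $\{0\}\times\mathbb R^m$. If $b=\int_0^t(u-v)$ vanishes at $t=1$, integration by parts gives
$$L\cdot(\mathcal A(u)-\mathcal A(v))=\tfrac12\int_0^1L(b,\mathbf u+\mathbf v)\,dt. \tag{4}$$

Suppose first that $L(\cdot,\mathbf v)$ is nonzero on $\mathbb R^m$ for every $v\in U'$. By convexity and separation, there are $c>0$ and $b^*$ with $\|b^*\|\le\rho$ and $L(b^*,\mathbf v)\ge c$ on $U'$. Apply $u=v+b^*$ on the first half of the interval and $u=v-b^*$ on the second. Then (4) is at least $c/4$.

Otherwise $L(\cdot,\mathbf v^*)$ vanishes on $\mathbb R^m$ for some $v^*\in U'$. The restriction of $L$ to $\mathbb R^m$ is then nonzero. Moreover, (4) equals the difference of the $L$-areas of the paths $\int(u-v^*)$ and $\int(v-v^*)$ in $\mathbb R^m$.

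On a short interval $[0,\delta]$, let the first path run through a fixed closed loop of positive $L$-area, with $\|u-v^*\|\le\rho$. Afterwards let it retrace the second path:
$$u(t)=v^*+\frac1{1-\delta}\Big(v\Big(\frac{t-\delta}{1-\delta}\Big)-v^*\Big).$$
This is causal, and stays within $\rho$ of $U'$ for small $\delta$. The difference of the areas is the area of the loop. $\square$

**Proposition 3.** *Let the rank condition hold and let $K$ be compact. There is $\kappa_1$ such that, for all small $\tau$, all $\hat x_0\in K$ and $\|x_0-\hat x_0\|\le\tau^{\kappa_1}$, some interface makes $e=x-\hat x$ satisfy*
$$\|e(\tau)\|\le\tfrac12\|e(0)\|,\qquad \|e(t)\|\le\tau^{-\kappa_1}\|e(0)\|\quad(0\le t\le\tau).$$

**Proof:** Put $\kappa_1=2\kappa+1$, $R=\tau^{-\kappa}$ and $\epsilon=\|e(0)\|$. If $\epsilon=0$, take $u=v$. Otherwise take $w$ and $z$ from Proposition 1 with $z_0=e(0)$. Choose $h\in[2R\epsilon/\gamma,\,4R\epsilon/\gamma]$ with $\tau/h$ an integer, and let $t_j=jh$. Let $w_j=(w_j',w_j'')\in\mathbb R^m\times\mathbb R^d$ be the average of $w$ over $[t_{j-1},t_j]$, with $w_0=0$. It is known at time $t_j$, and $\|w_j\|\le\gamma h/2$.

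On $[t_j,t_{j+1}]$, apply the map of Proposition 2, rescaled in time, for a direction $L_j$, and add the constant $w_j'$. For small $\tau$ the result lies in $U$. The area difference $a_j$ produced by the rescaled map satisfies $a_j=O(h^2)$ and $L_j\cdot a_j\ge\gamma h^2$. Define
$$s_0=0,\qquad s_{j+1}=s_j+hw_j''-a_j,\qquad L_j=s_j/\|s_j\|,$$
with $L_j$ arbitrary if $s_j=0$. Then $s_{j+1}-s_j=O(h^2)$ and
$$\|s_{j+1}\|^2\le\|s_j\|^2-\gamma h^2\|s_j\|+O(h^4).$$
Hence $s_j=O(h^2)$ uniformly in $j$.

Over one step, an input with integrals $I_i=\int\mathbf u_i$ and areas $\mathcal A$ moves the state by
$$\sum_iI_ig_i+\tfrac12\sum_{i,l}I_iI_l\,Dg_l\,g_i+Y''\mathcal A+O(h^3).$$
Subtract this expansion for $v$ from that for $u$. As long as $\|e(t_j)\|\le h$,
$$e(t_{j+1})=\Phi(t_{j+1},t_j)e(t_j)+hY'w_j'+Y''a_j+O(h^3),$$
where $Y$ is evaluated at $\hat x(t_j)$. Thus $\tilde e_j=e(t_j)+Y''(\hat x(t_j))s_j$ obeys
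$$\tilde e_{j+1}=\Phi(t_{j+1},t_j)\tilde e_j+hYw_j+O(h^3).$$
Compare this with the variation of constants formula for (1). Its kernel is Lipschitz in time and $w=O(h)$, so $e(t_j)=z(t_j)+O(h^2)$.

For small $\tau$ we have $\|z\|\le2\epsilon+O(\tau R\epsilon)\le h/2$. The bound $\|e(t_j)\|\le h$ therefore persists by induction. Finally, $\|e(\tau)\|\le\epsilon/4+O(R^2\epsilon^2)\le\epsilon/2$, and $e(t)=O(R\epsilon)$ throughout. $\square$

**Proof of Theorem 1:** Let $\tau_k=a/(k+1)^2$ for $k\ge0$. Take $a$ so small that $\sum\tau_k\le T$, that abstract trajectories from $K$ stay in a fixed compact neighborhood during this time, and that Proposition 3 applies on that neighborhood with every $\tau_k$. The number $r_0=\inf_k2^k\tau_k^{\kappa_1}$ is positive.

If $\|e(0)\|\le r_0$, apply Proposition 3 successively on intervals of lengths $\tau_k$. The $k$th interval starts with error at most $2^{-k}\|e(0)\|\le\tau_k^{\kappa_1}$, so the construction continues. The error never exceeds $\|e(0)\|/r_0$, and by continuity it vanishes at time $\sum\tau_k$. From then on use $u=v$. $\square$

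## IV. Symbolic models

**Theorem 2.** *Let $m\ge2$ and let Assumption 1 hold.*

*i) If $n\le m(m+1)$, all systems in an open and dense set have the merging property.*

*ii) If $n>m(m+1)$, there is a nonempty open set of forward complete systems with the following property. Arbitrarily close to every $\hat x_0$ there are states $x_0$ such that, for every interface, some piecewise constant $v$ gives $\|x(t)-\hat x(t)\|>1$ at some time $t$.*

**Corollary 1.** *Take a forward complete system in the set of i), and a compact set $K$. There is $C$ such that, for all small $\eta$ and all $x_0\in K$, some interface gives*
$$\|x(t)-x_2(t)\|\le(C+1)\eta\qquad\text{for all }t\ge0\text{ and all }v.$$
*For a system in the set of ii), and any $\varepsilon,\eta>0$ with $\varepsilon+\eta\le1$, there are $x_0$ arbitrarily near the origin from which no interface guarantees $\|x-x_2\|\le\varepsilon$ at all times.*

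**Proof:** Use $\|x_2-\hat x\|\le\eta$. Apply i) on a compact neighborhood of $K$, and ii) with $\hat x_0=0$. $\square$

**Remark 1.** The abstraction $\Sigma'$ keeps the continuous variable $\hat x$. Under the merging property one may also reset $\hat x$ to $Q_\eta(\hat x)$ at the times $T,2T,\dots$ and restart the interface. Each period then begins with error at most $\eta$, so the same bound holds while the reset states remain in $K$. This gives a deterministic transition system, labeled by input segments, with $O(\varepsilon^{-n})$ states and precision $\varepsilon$ in continuous time. The interface need not know a segment in advance.

**Remark 2.** The threshold has a simple interpretation. The fields $[F_v,g_i]$ are combinations of the columns of $Y$, so $B$ has effectively $m+2d$ columns. Loss of rank imposes $m+2d-n+1$ conditions. These outnumber the $m$ abstract inputs exactly when $n\le2d$.

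The next proposition makes this count rigorous.

**Proposition 4.** *If $m\ge2$ and $n\le m(m+1)$, then $\operatorname{codim}V_{n+2}>n$.*

**Proof:** Since $V_{r+1}\subset\pi^{-1}V_r$, the codimensions are nondecreasing.

On $T_2$ the columns of $Y$ do not span. For $n=1$ this imposes at least $m\ge2$ conditions. For $n=2$, either all $g_i$ vanish, or, say, $g_1\ne0$ and $g_2,[g_1,g_2],[f,g_1]$ are parallel to $g_1$. Either case imposes at least three conditions.

So let $n\ge3$. It suffices to rule out $\operatorname{codim}V_{r+1}=\operatorname{codim}V_r=c\le n$. Suppose that this equality holds.

*Step 1: a family of smooth solutions.* The set $T_{r+1}$ has full dimension in $\pi^{-1}V_r$. It therefore contains a nonempty relatively open set $O$, cut out locally by $P_1,\dots,P_c\in I(V_r)$ with independent differentials. After shrinking $O$, choose smooth functions $v(j)$ and $p(j)\ne0$ on it such that $pB=0$ and $D_{v(j)}P_a=0$. Extend them smoothly to a neighborhood.

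For any $\sigma$ with $j^{r+1}\sigma(0)\in O$, solve
$$\dot x=F_{v(j^{r+1}\sigma(x))}(x),\qquad x(0)=0 .$$
The functions $D_{v(j)}P_a$ vanish on $O$, so they are smooth combinations of the $P_b$. Along the solution, the $P_a$ thus satisfy a homogeneous linear differential equation and remain zero. For small $t$ we obtain smooth curves $x(t),v(t),p(t)$ with jets in $O$ and $pB=0$.

Put $\mu=1$ if $n\le2m$, and $\mu=m-1$ otherwise. The jets with $\operatorname{rank}(f,g_1,\dots,g_m)\le\mu$ have codimension $(m+1-\mu)(n-\mu)>n$. We remove them from $O$. Call $[g_i,g_l]$ *selected* if $1\le i\le\mu$ and $i<l\le m$. The number $\ell$ of selected brackets satisfies
$$\ell\ge1,\qquad n\le2m+2\ell. \tag{5}$$

Write $F=F_{v(0)}$. For fixed $v(0)$, we use the jets of $(F,g_1,\dots,g_m)$ as coordinates. After shrinking $O$, either $F(0)\ne0$ throughout $O$ or $F(0)=0$ throughout $O$. After relabeling, $g_1(0),\dots,g_\mu(0)$ are independent modulo $F(0)$.

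*Step 2: free Taylor coefficients.* Suppose $F(0)\ne0$, and fix the Taylor coefficients of $v(t)$. Let $\tilde Z$ be as in (3), along $x(t)$. We claim that the derivatives of orders $0,\dots,k-1$ at $t=0$ of the curves $\tilde g_i$ and $\tilde C$, with $C$ selected, define a submersion from the space of sufficiently high jets of $\sigma$.

Choose linear coordinates $x_0,\dots,x_{n-1}$ with $F(0)=\partial_0$ and $g_i(0)=\partial_i$ for $i\le\mu$. By (3), $\tilde Z^{(s)}(0)$ equals $\operatorname{ad}_F^sZ(0)$ plus shorter brackets. Hence $\tilde g_l^{(s)}(0)$ and $\widetilde{[g_i,g_l]}{}^{(s-1)}(0)$ depend only on the $s$-jet. A homogeneous variation $\delta g$ of degree $s$ changes them by
$$\partial_0^s\delta g_l\qquad\text{and}\qquad\partial_0^{s-1}\big(\partial_{g_i(0)}\delta g_l-\partial_{g_l(0)}\delta g_i\big).$$
Variations $\delta g_l=x_0^s\alpha_l$ prescribe the first quantities. Variations
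$$\delta g_l=x_0^{s-1}\sum_{i\le\mu,\ i<l}x_i\alpha_{il}$$
leave the first quantities fixed. They change the second by $(s-1)!\,\alpha_{il}$ plus terms $\alpha_{i'i}$ with $i'<i$. The differential is thus triangular with surjective diagonal blocks, which proves the claim.

*Step 3: the case $F(0)\ne0$.* Put $q(t)=p(t)\Phi(t,0)$. The equation $pB=0$ says that $q\tilde Y=q\dot{\tilde Y}=0$. Each $\dot{\tilde g}_i$ is a combination of the columns of $\tilde Y$, so also $q\ddot{\tilde g}_i=0$. Differentiation gives
$$q\tilde g_i=\dot q\tilde g_i=\ddot q\tilde g_i=0,\qquad q\tilde C=\dot q\tilde C=0. \tag{6}$$

The ranks of $(q,\dot q)$ and $(q,\dot q,\ddot q)$ are lower semicontinuous functions of $j^{r+3}\sigma(x(t))$. Pass to a nonempty open subset $O'$ of the preimage of $O$ in $J^{r+3}$ on which both are constant. The preimage of $O'$ in any higher jet space has codimension $c$.

Suppose $q,\dot q,\ddot q$ are independent. Rescale $q(t)$ so that one coordinate is identically one; this preserves (6). Modulo $t^k$, the equations (6) involve at most $mk$ Taylor coefficients of $v$ and $(n-1)(k+2)$ of $q$. When these are fixed, Step 2 shows that (6) imposes $(3m+2\ell)k$ independent conditions on the jet of $\sigma$. The jets admitting a solution therefore lie in a semialgebraic set of codimension at least
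$$(2m+2\ell-n+1)k-2(n-1).$$
By (5), this exceeds $c$ for large $k$, a contradiction.

Suppose $q,\dot q,\ddot q$ are dependent. By constancy of the ranks, the span of $q(t)$ and $\dot q(t)$ does not depend on $t$. So $q(0)$ annihilates all $\tilde g_i(t)$ and $\tilde C(t)$. The same count gives codimension at least $(m+\ell)k-mk-(n-1)$, again a contradiction.

*Step 4: the case $F(0)=0$.* Put $A=DF(0)$, so that $[F,Z](0)=-AZ(0)$. Now $pB=0$ implies that $p,pA,pA^2$ annihilate each $g_i(0)$, and that $p,pA$ annihilate each $C(0)$.

Fix $v$ and the direction of $p$, and let $s=\dim\operatorname{span}(p,pA,pA^2)$. The conditions on the jet are:

- $n$ conditions on $F(0)$;
- $n-1$, $n-2$ or $0$ conditions on $A$, for $s=1,2,3$ respectively;
- $sm$ conditions on the $g_i(0)$;
- $\min(s,2)\ell$ conditions on the $Dg_i(0)$, which are independent by the linear variations of Step 2.

Subtract the $m+n-1$ parameters. The resulting codimensions are at least $n+\ell$, $n-1+m+2\ell$ and $2m+2\ell+1$. By (5), all exceed $n$, which is the final contradiction. $\square$

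**Proof of Theorem 2 i):** The set $V_{n+2}$ is closed and is a finite union of manifolds of codimension greater than $n$. By Thom's transversality theorem, the systems whose jets avoid it everywhere form an open and dense set. Apply Theorem 1. $\square$

## V. Systems without an interface

We prove Theorem 2 ii). We construct a model system, find finitely many covector fields that persist under perturbation, and let the abstract input switch among them.

### A. The model

In this section $\ell=m(m-1)/2$. Number the pairs $1\le j<k\le m$ by $\alpha=1,\dots,\ell$. Give $\mathfrak g=\mathbb R^n$ the basis
$$b_1,\dots,b_m,\quad a_1,\dots,a_m,\quad c_{jk}\ (j<k),\quad y,\quad z_1,z_2,\dots$$
Since $n\ge2m+2\ell+1$, there are at least $\ell$ vectors $z_\alpha$. Let $\mathfrak b$ and $\mathfrak z$ be the spans of the $b_i$ and of the $z_\alpha$. We identify an input $u$ with $\sum u_ib_i$.

Define $T_{i;jk}\in\mathfrak z$, for $j<k$, by
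$$T_{1;\alpha}=z_\alpha,\qquad T_{2;\alpha}=\alpha z_\alpha,\qquad T_{k;ij}=T_{j;ik}-T_{i;jk}\quad(i<j<k),$$
all remaining ones being zero. Let $\delta>0$ be a small parameter. Put $s_{ii}=1$ and $s_{ij}=-s_{ji}=\delta/2$ for $i<j$, so that the matrix $s$ is invertible. Set
$$[b_j,b_k]=c_{jk},\qquad [b_i,a_j]=s_{ij}y,\qquad [b_i,c_{jk}]=\delta T_{i;jk}.$$
All brackets not determined by skew symmetry are zero. The Jacobi identity is nontrivial only on triples of $b$'s, where it is the last defining relation for $T$. Thus $\mathfrak g$ is a nilpotent Lie algebra of step three.

Next let
$$q(t)=\Big(\frac1{t+\alpha}\Big)_{\alpha=1}^{\ell},\qquad R(t)=\prod_{\alpha=1}^\ell\frac{t-\alpha}{t+\alpha},\qquad \chi=\ell(\ell+1).$$
Define a linear map $V:\mathfrak z^*\to\mathbb R^2\times\{0\}\subset\mathbb R^m$, depending only on the first $\ell$ coordinates, by
$$Vq(t)=(t,1)-R(t)(t+\chi,1). \tag{7}$$
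This is possible by partial fractions: both components on the right vanish at infinity and have at most simple poles at the points $-\alpha$. Let $\zeta_j\in\mathfrak z$ be determined by $q\zeta_j=\sum_i(Vq)_is_{ij}$ for all $q\in\mathfrak z^*$.

Define the linear map $\mathcal D$ by
$$\mathcal Db_i=b_i+a_i,\quad \mathcal Da_i=a_i+\zeta_i,\quad \mathcal Dc_{jk}=2c_{jk}+\delta y,\quad \mathcal Dy=2y,\quad \mathcal Dz_\alpha=3z_\alpha .$$
It is a derivation. Indeed, its diagonal part is a grading. For its off-diagonal part, the only nontrivial identity is $[a_j,b_k]+[b_j,a_k]=\delta y$.

Make $\mathfrak g$ a group by the Baker–Campbell–Hausdorff formula. The *model system* has drift $f(x)=\mathcal Dx$ and left-invariant input fields
$$g_i(x)=b_i+\tfrac12[x,b_i]+\tfrac1{12}[x,[x,b_i]].$$
In the order $b,a,c,y,z$, each block of equations is linear and is forced by earlier blocks. The model and all its bounded perturbations are therefore forward complete, with bounded reachable sets in finite time.

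The flow of $f$ consists of automorphisms. Hence the error $E=\hat x^{-1}x$ satisfies
$$\dot E=\mathcal DE+(u-v)+\tfrac12[E,u+v]+\tfrac1{12}[E,[E,u-v]]. \tag{8}$$
For $u=v$ this reads $\dot E=A_vE$, where $A_vE=\mathcal DE+[E,v]$. We identify tangent spaces with $\mathfrak g$ by left translation. Then $[F_v,Z]=-A_vZ$ for left-invariant $Z$. The columns of $Y$ form a basis of $W=\operatorname{span}(b_i,a_i,c_{jk})$.

### B. Persistent covectors

Let $p$ annihilate $W$, with $py=1$ and $p|_{\mathfrak z}=q$. Then
$$pA_vb_j=0,\qquad pA_va_j=\sum_i(Vq-v)_is_{ij},\qquad pA_vc_\alpha=\delta\Big(1-\sum_iv_i\,qT_{i;\alpha}\Big).$$
So $pB=0$ is equivalent to
$$v=Vq,\qquad q_\alpha(v_1+\alpha v_2)=1\quad(\alpha=1,\dots,\ell). \tag{9}$$
By (7), these equations have the solutions
$$q=\pm(q(t),q''),\qquad v=\pm(t,1,0,\dots,0),\qquad t=1,\dots,\ell,$$
where $q''$ is zero or a coordinate unit vector in the remaining coordinates.

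Index these finitely many solutions as $(p_k,v_k)$, and write $q^k=p_k|_{\mathfrak z}$. They do not depend on $\delta$. The set $\{q^k\}$ is symmetric, and it spans $\mathfrak z^*$ because Cauchy matrices are invertible. Hence $|Z|_*=\max_kq^kZ$ is a norm on $\mathfrak z$, and the $p_k$ span $W^\perp$. After an invertible affine change of inputs, we may assume that all $v_k$ lie in the interior of $U'$.

Each solution is nondegenerate in the variables $(q_1,\dots,q_\ell,v)$. By symmetry, consider the plus sign, and let $(\dot q,\dot v)$ solve the linearization of (9). With $\theta=\dot v_1-t\dot v_2$, the second equation gives $\dot q=-\dot v_2\,q(t)+\theta q'(t)$. The first equation and (7) then give
$$(\dot v_1,\dot v_2)=-\dot v_2(t,1)+\theta\big((1,0)-R'(t)(t+\chi,1)\big).$$
Subtracting $t$ times the second component from the first yields $\theta\chi R'(t)=0$. Hence $\theta=0$. It follows that $\dot v_2=0$, and so $(\dot q,\dot v)=0$.

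Now let $\sigma$ be close to the model, and let $W(\hat x)$ be the span of its columns $Y(\hat x)$. The implicit function theorem gives smooth solutions $p_k(\hat x),v_k(\hat x)$ of $pB=0$, with $p_ky=1$.

Every quantity constructed below depends continuously on $\hat x$, on $E$ in a fixed ball, and on finite jets of $\sigma$ at $\hat x$ and $\hat xE$. For the model it does not depend on $\hat x$. A sufficiently small Whitney neighborhood therefore makes these quantities, and any finite number of their derivatives, uniformly close to their model values. In particular, all $O(\cdot)$ estimates are uniform in $\hat x$ and $\sigma$.

### C. An instability function

Let $G_i(E)$ be $g_i$ in the chart $E\mapsto\hat xE$. Let $\mathrm{pr}$ be the projection onto $\mathbb Ry\oplus\mathfrak z$ along $W(\hat x)$. Define a symmetric bilinear map $S$ by
$$S(G_i(0),E)=-\mathrm{pr}\,DG_i(0)E,$$
with $S=0$ on pairs from $\operatorname{span}(a_i,c_{jk},y,z_\alpha)$. Symmetry is consistent because $[g_i,g_j]\in W(\hat x)$.

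Use the error coordinate $e=E+\frac12S(E,E)$. In this coordinate, $pG_i=O(\|e\|^2)$ for every $p\in W(\hat x)^\perp$. Hence $y_k:=p_k(\hat x)e$ satisfies
$$\dot y_k=(\mathcal L_{F_v}p_k)e+\mathcal Q_k(e;u,v)+O(\|e\|^3). \tag{10}$$
Here $\mathcal L$ is the Lie derivative, taken with $v$ frozen, and $\mathcal Q_k$ is quadratic in $e$ and affine in $(u,v)$.

In the model, $y_k=p_kE-\frac12p_k[E,b]$, where $b$ is the $\mathfrak b$-component of $E$. Evaluating its derivative by (8) at $e=E=b$ gives
$$\mathcal Q_k(b;u,v)=\tfrac12p_k[b,\mathcal Db]+\tfrac16p_k[b,[b,2u+v]]=\big(\tfrac12+O(\delta)\big)\|b\|^2. \tag{11}$$
Since $U$ is bounded, we can fix $\delta$ so that (11) is at least $\|b\|^2/4$.

Put $\lambda_{kl}=\mathcal L_{F_{v_k}}p_l$, and let $\mu_ke\in\mathbb R^m$ have the components $(\mathcal L_{g_j}p_k)e$. Each $\lambda_{kl}$ annihilates the $g_i$, and $\lambda_{kk}$ annihilates $W(\hat x)$. Consider the quadratic form
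$$\mathcal P_k(e)=\|\mu_ke\|^2+\sum_l(\lambda_{kl}e)^2+\sum_ly_l^2 .$$

In the model, its kernel is $\mathfrak b$. To see this, note that a vector in the kernel lies in $W$. It is also annihilated by the image of the differential of $(p,v)\mapsto pA_v|_W$, $p\in W^\perp$, at $(p_k,v_k)$. By nondegeneracy, this image is all of $(W/\mathfrak b)^*$.

By (11) and compactness, there are $\Lambda,c>0$ such that
$$\mathcal Q_k(e;u,v_k)+\Lambda\mathcal P_k(e)\ge c\|e\|^2\qquad\text{for all }k\text{ and }u\in U. \tag{12}$$
With $c$ halved, this persists for nearby systems. Define
$$H_k=y_k+\Lambda\sum_ly_l\,\lambda_{kl}e,\qquad H=\max_kH_k,\qquad N=\max_k|y_k|.$$

**Proposition 5.** *There are a Whitney neighborhood of the model and $r_1>0$ with the following property. If $\|e\|\le r_1$ and $H_k=H>0$, then $v=v_k+\Lambda\mu_ke$ lies in $U'$ and gives $\dot H_k\ge H/8$ for all $u\in U$.*

**Proof:** We have $H_l-y_l=O(N\|e\|)$. Hence $y_k\ge\max(0,\max_ly_l)-\vartheta$ with $\vartheta=O(N\|e\|)$.

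Write $\mathrm{pr}\,e=\xi y+Z$ with $Z\in\mathfrak z$. In the model,
$$y_l=\xi+q^lZ,\qquad \lambda_{kk}e=2y_k+q^kZ,\qquad N\le|y_k|+2|Z|_* .$$
Since $q^kZ\ge|Z|_*-\vartheta$ and $y_k\ge|y_k|-2\vartheta$, it follows that $\lambda_{kk}e\ge N/2-5\vartheta$. All these functionals factor through $\mathrm{pr}$, also for nearby systems. For those we therefore have $\lambda_{kk}e\ge N/3-5\vartheta$.

For the stated $v$, equation (10) gives
$$\dot y_k=\lambda_{kk}e+\Lambda\|\mu_ke\|^2+\mathcal Q_k(e;u,v_k)+O(\|e\|^3),\qquad \dot y_l=\lambda_{kl}e+O(\|e\|^2).$$
Moreover, $\frac d{dt}(\lambda_{kl}e)=O(\|e\|)$, because $\lambda_{kl}$ annihilates the $g_i$. Using $\sum_ly_l^2=O(N\|e\|)$, we obtain
$$\dot H_k\ge \tfrac13N-O(N\|e\|)+\mathcal Q_k(e;u,v_k)+\Lambda\mathcal P_k(e)-O(\|e\|^3).$$
By (12), for small $r_1$ the right side is at least $N/4\ge H/8$. Also $v\in U'$ for small $r_1$, since $v_k$ stays uniformly inside $U'$. $\square$

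**Proof of Theorem 2 ii):** Take $E(0)$ to be an arbitrarily small positive multiple of $y$. Then $H(0)>0$. Fix an interface. Choose $T$ such that $TH(0)/16$ exceeds the supremum of $H$ over $\|e\|\le r_1$. On $[0,T]$, both trajectories stay in a fixed compact set.

Construct $v$ recursively. At the times $jh$, choose $k$ with $H_k=H$, and hold the input of Proposition 5 for time $h$. This is legitimate because, by causality, $x(jh)$ depends only on the part of $v$ already chosen.

Take $h$ small, with $T/h$ an integer. By uniform continuity, $\dot H_k\ge H(0)/16$ throughout each step, as long as $\|e\|\le r_1$. So $H$ gains at least $hH(0)/16$ per step. By the choice of $T$, the error must reach $\|e\|=r_1$. At that moment the left-invariant Riemannian distance between $x$ and $\hat x$ exceeds a fixed $r_2>0$.

It remains to pass to Euclidean distance. Let $\Psi(x)=\psi(\|x\|^2)x$, with $\psi$ smooth, positive and nondecreasing. This is a diffeomorphism with $D\Psi\succeq\psi I$. Choose $\psi$ so large that the left-invariant length of every tangent vector is at most $r_2$ times the Euclidean length of its image. Considering preimages of segments, we see that $\|\Psi(x)-\Psi(\hat x)\|\le1$ forces left-invariant distance at most $r_2$.

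Push the Whitney neighborhood forward by $\Psi$. The result is the required open set. $\square$

**Remark 3.** The failure of merging is local. The input above keeps $H>0$ while $\|e\|\le r_1$, and on a short interval this uses the vector fields only near $\hat x_0$. Noncompactness is used to continue the amplification up to a fixed size.

**Remark 4.** For $n>m\ge2$, a generic system has no nonconstant trajectory with a nonzero adjoint vector annihilating all $g_i$ and $[g_i,g_j]$ [16]. This applies in particular to generic members of the open set above. Their obstruction is thus not carried by a single such trajectory. It arises because the abstract input changes covectors in response to the interface.

## VI. Conclusion

For smooth control-affine systems on $\mathbb R^n$ with $m\ge2$ inputs satisfying Assumption 1, interfaces of arbitrary precision exist generically if and only if $n\le m(m+1)$. Up to the threshold, they remove small initial errors in finite time and yield symbolic models with a lattice proportional to the precision. Above it, there is an open set of systems on which every causal interface fails.

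Two questions remain open here. One is to compute the interfaces of Theorem 1 efficiently. The other is to find the threshold for all-time precision when the abstract trajectories are required to stay in a compact set.
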